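# Sustainability of collusion in a sequential search market when buyers cannot see past prices: sharp lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

De Tullio and Puleio (2021) show that, in a unit-demand search market with $N$ firms, the critical discount factor for collusion is U-shaped in the share $\lambda$ of shoppers. Their punishment requires the other buyers to know whether the cartel has broken down. We determine what can be sustained when some of these buyers cannot see past prices. Search is random, and we allow all punishments, mixed strategies and a mediator who sends private messages to the firms.

If no costly searcher sees past prices, monopoly profit requires exactly $\delta\ge 1-1/N$, whatever $\lambda$ and the search cost $s$. Yet profit can approach the monopoly level as $s\to0$ if and only if $\delta\ge 1-1/(2+\lambda(N-2))$, which is a weaker requirement for $N\ge3$. The cartel does this by staging rare sales that keep its own customers comparing prices. Between the two thresholds we find the least possible loss of profit to first order in $s$, including the constant. We obtain the corresponding small-$s$ results for every positive share of such buyers.

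The first section presents the model and the result. The second derives the lower bounds and constructs equilibria that attain them.

## 1 Introduction

De Tullio and Puleio (2021), extending the duopoly analysis of Petrikaite (2016), ask how patient $N$ firms must be to keep the monopoly price in the repeated version of the market of Stahl (1989) and Janssen et al (2005). Costs are zero, and each of a unit mass of buyers wants one unit, whose value we normalize to $1$. A share $\lambda\in(0,1)$ of them, the *shoppers*, see all current prices. The *non-shoppers* get one quote for free and pay $s\in(0,1)$ for each further quote, with perfect recall. Put

$$A=\lambda(N-1),\qquad G=\int_0^1\frac{dy}{1+\frac{\lambda}{1-\lambda}Ny^{N-1}},\qquad p^*=\frac{s}{1-G}.$$

When $p^*\le1$, the one-shot equilibrium has reservation price $p^*$. Permanent reversion to it supports the monopoly price if and only if the discount factor $\delta$ is at least

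$$\delta^*=\frac{A}{1+A-(1-\lambda)p^*}.\tag{1}$$

Their result is that $\delta^*$ first falls and then rises with $\lambda$.

Formula (1) asks a good deal of a non-shopper. She must accept the price $1$ while the cartel stands and refuse it once the cartel has broken down. Thus she must know the history of a market whose current prices she does not know. We ask how much of (1) can be recovered without this knowledge, by any strategies at all.

**The model.** At each date $t=0,1,\dots$ a new cohort of buyers arrives and $N\ge2$ firms set prices in $[0,1]$. Non-shoppers visit firms in uniformly random order, without replacement, and cannot condition on the firms' names. A buyer who stops searching buys at the lowest price she has seen, with ties broken uniformly.

A fraction $b\in(0,1]$ of the non-shoppers are *blind*: they know the date and the equilibrium, but no past price. The remaining non-shoppers are *aware*: like the firms, they see all past prices. The masses of the two groups are

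$$\beta=b(1-\lambda),\qquad \alpha=(1-b)(1-\lambda).$$

The earlier papers correspond to $b=0$.

Before prices are set, a mediator may send the firms private, non-binding messages, which buyers do not see. The game without messages is a special case, as is the game with a lottery observed by all firms. In an *equilibrium*, all choices are optimal after every history, and beliefs follow Bayes' rule wherever it applies. Our lower bounds make no use of beliefs off the equilibrium path, and our constructions specify them.

Given an equilibrium, let $1-\ell_t$ be expected industry profit at date $t$, and call $\ell=\sup_t\ell_t$ its *loss*. The monopoly allocation is the case $\ell=0$. Let $L(s)$ be the infimum of the loss over all equilibria, and define

$$R=\frac{\delta}{1-\delta},\qquad \delta_1=\frac{A}{1+A-\beta},\qquad \delta_2=\frac{A+\beta}{1+A+\beta}.$$

One has $\delta_2<\delta_1$ exactly when $A+\beta>1$. This requires $N\ge3$.

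**Theorem.** *Fix $N\ge2$, $\lambda\in(0,1)$, $b\in(0,1]$ and $\delta\in(0,1)$.*

*(a) If $\delta<\min\{\delta_1,\delta_2\}$, then $\gamma=\min\{A-R(1-\beta),\,A+\beta-R\}$ is positive and, for every $s$,*

$$L(s)\ge\frac{\lambda\gamma^2}{9N^2}.$$

*(b) If $\delta_2\le\delta<\delta_1$, then no equilibrium yields the monopoly allocation, for any $s$, and*

$$\lim_{s\to0}\frac{L(s)}{s}=\lambda+\frac1{N-1}+\theta^*,\qquad\text{where}\quad \theta^*=\frac{A-R(1-\beta)}{R-1}\in(0,\beta].$$

*(c) If $\delta\ge\delta_1$, the monopoly allocation is an equilibrium outcome whenever $b=1$ or $p^*\le b$, and hence for all small $s$.*

*In particular, $L(s)\to0$ as $s\to0$ if and only if $\delta\ge\min\{\delta_1,\delta_2\}$.*

The threshold $\delta_1$ is formula (1) with $p^*$ replaced by $b$. Once the fraction of blind non-shoppers exceeds $p^*$, therefore, no punishment sustains monopoly at $\delta^*$. On that range the true threshold is $\delta_1$, which is nondecreasing in $\lambda$. When $b=1$ the U-shape disappears altogether:

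$$\delta_1=1-\frac1N,\qquad \delta_2=1-\frac1{2+\lambda(N-2)}.$$

In this case the limit in (b) is

$$\frac1{N-1}+\frac{\lambda(N-2)(1-\delta)}{2\delta-1}.$$

The two thresholds coincide in a duopoly, but for many firms and few shoppers the first is close to $1$ and the second is close to $1/2$.

The reason for the gap is as follows. A buyer who always accepts the cartel price shelters a punished firm, which can go on charging her that price. If the cartel occasionally holds a sale, she finds it worthwhile to obtain a second quote. This removes the shelter, while adding only one rival to her comparison.

The closest earlier results are the two thresholds of Petrikaite (2016) and De Tullio and Puleio (2021). Schultz (2005) studies transparency and collusion when buyers' information is exogenous, and the neutrality of $\lambda$ in the bound $1-1/N$ is familiar from that setting. Ireland and Waterson (2006) study the interaction of cartels and search and exhibit a tacit cartel with price variance. De Roos and Smirnov (2020) give a collusive rationale for sales, in which dispersion confuses inattentive buyers and reduces the gain from undercutting. Here sales *raise* the gain from undercutting, and they help because they make punishment harsher.

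Our one-period punishment is a price distribution of the type found by Chen and Zhang (2011). Our last construction borrows the idea of secret sharing from Shamir (1979): the value of a single regular price does not reveal a sale, but two such prices do. To our knowledge, the threshold $\delta_2$ and the law in part (b) are new.

## 2 The case of blind buyers

We first derive two inequalities that hold in every equilibrium. We then solve them for the loss, and finally show that the resulting bounds are attained.

### 2.1 Deriving the inequalities

Fix an equilibrium and a date $t$. Let $a_t(p)$ be the fraction of blind buyers who stop when their first quote is $p$. This function does not depend on the history. Put

$$g_t=\sup_{p\in[0,1]}p\,a_t(p),\qquad \theta_t=\beta(1-g_t)\in[0,\beta].$$

After any history, a firm can secure a date-$t$ profit arbitrarily close to $\beta g_t/N=(\beta-\theta_t)/N$.

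On the equilibrium path, let $P$ be the price of a uniformly random firm and $M$ the lowest price. Let $m_t$ be the expected mass of blind buyers who obtain a second quote.

Shoppers pay $M$, and a non-shopper pays at most her first quote. A blind buyer's expected saving on her first quote must cover her expected search costs, since she could have stopped at once. Hence

$$\ell_t\ge E[1-P]+\lambda E[P-M]+s\,m_t.\tag{2}$$

In particular, $E[1-P]\le\ell_t$ and $\lambda E[1-M]\le\ell_t$. Since $a_t(p)\le g_t+1-p$, we also have

$$m_t=\beta E[1-a_t(P)]\ge\theta_t-\ell_t.\tag{3}$$

Call the mass of buyers who see a firm's price its *reach*. It does not depend on that firm's own current price, because a buyer decides to visit before seeing the price.

**Proposition 1.** *In every equilibrium and at every date,*

$$A+\theta_t\le\sum_{k\ge1}\delta^k(1-\beta+\theta_{t+k})+3N\sqrt{\ell_t/\lambda}.\tag{4}$$

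*Proof.* If $\ell_t>\lambda$ the claim is trivial, because $A+\theta_t\le N$. Suppose $\ell_t\le\lambda$, and fix $\eta\in(0,1]$. Let $n_i\le1$ be the reach of firm $i$ at date $t$. Counting quotes gives

$$E\sum_i n_i\ge N\lambda+(1-\lambda)+m_t=1+A+m_t.$$

Consider the following deviation by firm $i$. It conforms before date $t$ and charges $1-\eta$ at date $t$. At each later date $t+k$ it secures $(\beta-\theta_{t+k})/N$, up to an arbitrarily small error.

The history before $t$ and the rivals' prices at $t$ have their equilibrium distribution. On the event that the equilibrium prices satisfy $M>1-\eta$, the deviator sells to its whole reach. Its date-$t$ profit is therefore at least

$$n_i-\eta-\mathbf 1\{M\le1-\eta\}.$$

By Markov's inequality, $\Pr(M\le1-\eta)\le\ell_t/(\lambda\eta)$.

None of these $N$ deviations is profitable, and equilibrium industry profit is at most $1$ per period. Summing over $i$ yields

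$$1+A+m_t-N\eta-\frac{N\ell_t}{\lambda\eta}+\sum_{k\ge1}\delta^k(\beta-\theta_{t+k})\le1+\sum_{k\ge1}\delta^k.$$

Take $\eta=\sqrt{\ell_t/\lambda}$, or let $\eta\to0$ if $\ell_t=0$. Then (3) and $\ell_t\le N\sqrt{\ell_t/\lambda}$ give (4). ∎

Thus $\theta_t$ measures both the extra temptation and the extra punishment created by search. The next inequality shows what it costs to induce that search. Write

$$\kappa=\lambda+\frac1{N-1}.$$

**Proposition 2.** *In every equilibrium and at every date with $\theta_t>0$,*

$$\ell_t\ge s\left[\kappa\left(1-\frac{\ell_t}{\theta_t}\right)+\theta_t-\ell_t\right].\tag{5}$$

*Proof.* If $p>g_t$, then $a_t(p)<1$, so some blind buyers continue after the first quote $p$. Continuing costs at least $s$ and saves at most $P-M$. Optimality therefore requires $E[P-M\mid P]\ge s$ almost surely on $\{P>g_t\}$. By Markov's inequality,

$$\Pr(P\le g_t)\le\frac{\ell_t}{1-g_t}\le\frac{\ell_t}{\theta_t}.$$

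Hence $E[P-M]\ge s(1-\ell_t/\theta_t)$.

A random firm is a cheapest one with probability at least $1/N$. Thus $N\,E[1-P]\ge E[1-M]$, which is the same as

$$E[1-P]\ge \frac{E[P-M]}{N-1}.$$

Substituting these two bounds and (3) into (2) gives (5). ∎

### 2.2 Solving the inequalities

Define the affine function

$$\Psi(\theta)=A+\theta-R(1-\beta+\theta).$$

We have $\Psi(0)>0$ exactly when $\delta<\delta_1$, and $\Psi(\beta)>0$ exactly when $\delta<\delta_2$. Let $\bar\theta=\sup_t\theta_t$. Taking suprema in (4) gives

$$\Psi(\bar\theta)\le3N\sqrt{\ell/\lambda}.\tag{6}$$

**Proposition 3.**

*(i) If $\delta<\min\{\delta_1,\delta_2\}$, every equilibrium has $\ell\ge\lambda\gamma^2/(9N^2)$. The discounted loss $(1-\delta)\sum_t\delta^t\ell_t$ is also bounded away from zero, uniformly over equilibria and over $s$.*

*(ii) If some equilibrium has $\ell=0$, then $\delta\ge\delta_1$.*

*(iii) If $\delta_2\le\delta<\delta_1$, then $\liminf_{s\to0}L(s)/s\ge\kappa+\theta^*$.*

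*Proof.* (i) The minimum of $\Psi$ on $[0,\beta]$ is $\gamma>0$, so the first claim follows from (6).

For the second, suppose that the discounted loss tends to zero along a sequence of equilibria. Then each $\ell_t$ tends to zero, and along a subsequence each $\theta_t$ converges. By dominated convergence, the limits satisfy (4) without its last term. Their supremum is then a point of $[0,\beta]$ at which $\Psi\le0$, a contradiction.

(ii) If $\ell=0$, then (5) forces $\theta_t=0$ for all $t$. So (6) gives $\Psi(0)\le0$.

(iii) Here $R\ge A+\beta>1$ and $\Psi(\theta)=(R-1)(\theta^*-\theta)$. The signs of $\Psi(0)$ and $\Psi(\beta)$ give $\theta^*\in(0,\beta]$.

Take any sequence of equilibria with $s\to0$ and $\ell/s$ bounded. Then $\ell\to0$, so (6) gives $\bar\theta\ge\theta^*-o(1)$. In (5), replace $\ell_t$ by $\ell$ and let $\theta_t$ approach $\bar\theta$. This gives

$$\frac{\ell}{s}\ge\kappa\left(1-\frac{\ell}{\bar\theta}\right)+\bar\theta-\ell\ge\kappa+\theta^*-o(1).\qquad ∎$$

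### 2.3 Attaining the bounds

All our equilibria use trigger strategies. Blind buyers cannot adapt to a punishment, so we need a one-period equilibrium that takes their rule as given.

**Proposition 4.** *Let $r\in(0,1]$, and suppose that $b=1$ or $r\ge p^*/b$. Suppose that blind buyers stop once they have seen a price at most $r$, and stop at a first quote $p>r$ with probability at most $r/p$. Then the one-period game among the firms and the other buyers has an equilibrium in which each firm earns $\beta r/N$.*

*Proof.* For $q,y\in[0,1]$, put

$$D_q(y)=\begin{cases}\beta+(1-\beta)Ny^{N-1},&y<q,\\[2pt] \beta+\alpha(1+q+\dots+q^{N-1})+\lambda Ny^{N-1},&y\ge q,\end{cases}
\qquad p_q(y)=\frac{\beta r}{D_q(y)}.$$

Since $1+q+\dots+q^{N-1}\ge Nq^{N-1}$, the function $p_q$ is strictly decreasing. Its values are at most $r$. Each firm independently charges $p_q(y)$, with $y$ uniform on $[0,1]$. Aware buyers believe that unsampled firms do so, and they stop once they have seen a price at most $\hat p=p_q(q)$.

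This stopping rule is optimal if

$$\Phi(q):=\int_q^1\big(p_q(q)-p_q(y)\big)\,dy=s.$$

The function $\Phi$ is continuous, with $\Phi(0)=br(1-G)$ and $\Phi(1)=0$. If $r\ge p^*/b$, then $\Phi(0)\ge s$, so a solution $q<1$ exists. If $b=1$, there are no aware buyers and we take $q=0$.

A firm charging $p_q(y)$ sells $\beta/N$ to blind buyers and $\lambda y^{N-1}$ to shoppers. If $y<q$, it sells to aware buyers only when it is cheapest, which adds $\alpha y^{N-1}$. If $y\ge q$, it sells to every aware buyer who reaches it, which adds $\alpha(1+q+\dots+q^{N-1})/N$. In both cases its sales are $D_q(y)/N$ and its profit is $\beta r/N$.

It remains to check other prices.

- A price below $p_q(1)$ sells no more than $p_q(1)$ does.
- A price above $\hat p$ and at most $\beta r/(\beta+(1-\beta)Nq^{N-1})$ sells $(\beta+(1-\beta)Nq^{N-1})/N$.
- A price $p>r$ sells only to blind buyers who stop at once, a mass of at most $\beta r/(Np)$.

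None of these earns more than $\beta r/N$. ∎

**Proposition 5.** *If $\delta\ge\delta_1$, and $b=1$ or $p^*\le b$, the monopoly allocation is an equilibrium outcome. No messages are needed.*

*Proof.* Firms charge $1$ until a deviation occurs, and then play forever the equilibrium of Proposition 4 with $r=1$. Blind buyers always believe that unsampled firms charge $1$, and so never search. Aware buyers do the same until they observe a past deviation.

A firm's reach on the path is $(1+A)/N$, so a deviation gains at most $A/N$. It costs $R(1-\beta)/N$, which is at least $A/N$. ∎

For the rest of the section assume $A+\beta>1$, so that $N\ge3$. The two remaining constructions share the following structure.

**Schemes.** A *scheme* is a probability distribution on finitely many lists of $N$ prices, called *patterns*. In each period the mediator independently draws a pattern and assigns its entries to the firms in uniformly random order. We write $w$ for the lowest price used and put $r=w+s$. All other prices used will exceed $r$.

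In both of our schemes, any two distinct assignments differ in at least two coordinates. A unilateral deviation therefore produces a price vector that the scheme never generates. After such a vector, firms and aware buyers play forever the equilibrium of Proposition 4. If the scheme has loss $\ell$, a deviation costs

$$R(1-\ell-\beta r)/N.\tag{7}$$

By the one-shot deviation principle, it suffices to compare (7) with the current gain.

Call a sequence of quotes *regular* if it has positive probability under the scheme. The following rules apply to blind buyers at all times, and to aware buyers before a punishment starts.

- After a regular sequence, beliefs follow Bayes' rule. After an irregular one, the buyer believes that every unsampled firm charges $w$.
- A buyer stops once she has seen a price at most $r$.
- After an irregular sequence with all prices above $r$, she continues while unsampled firms remain.

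The last two rules are optimal given the first. Both schemes contain a pattern in which all firms but one charge $w$, so the belief after an unexpected first quote attributes it to a single deviation. Only behaviour after regular sequences without $w$ remains to be specified.

The first scheme shows that private messages are not needed to approach monopoly profit when $\delta>\delta_2$.

**Proposition 6.** *Let $r=s$ if $b=1$, and $r=p^*/b$ otherwise. Suppose that $A+\beta>1$, $r\le1/2$ and*

$$R(1-Ns-\beta r)\ge A+\beta.$$

*Then there is an equilibrium with loss at most $Ns$ that uses only a lottery observed by all firms. If $A+\beta>1$ and $\delta>\delta_2$, the hypotheses hold for all small $s$.*

*Proof.* Put $w=r-s\ge0$. The patterns are $U=(1,\dots,1)$ and $T=(1,w,\dots,w)$, and $T$ has probability

$$\varepsilon=\frac{Ns}{1-r+Ns}.$$

All firms are told the whole assignment. The loss is at most $\varepsilon(1-w)\le Ns$.

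*Buyers.* Two quotes equal to $1$ reveal $U$, and the buyer stops. After a single quote equal to $1$, the value of another quote is proportional to

$$\frac\varepsilon N(1-w-s)-(1-\varepsilon)s=0.$$

We let blind buyers continue and aware buyers stop.

*Firms.* In either pattern, a firm's reach is at most $(1+A+\beta)/N$. In $U$ it earns $1/N$, so it gains at most $(A+\beta)/N$ by deviating.

In $T$, a price at most $r$ earns at most $(1+A+\beta)/(2N)\le(A+\beta)/N$. A price above $r$ loses the shoppers, since some rival charges $w$. It can sell only to aware first visitors, and to half of the blind buyers whose first two quotes both equal $1$. It therefore earns at most

$$\frac\alpha N+\frac{\beta}{N(N-1)}\le\frac1N\le\frac{A+\beta}N.$$

Proposition 4 applies, since blind buyers never stop at a first quote above $r$. By hypothesis, (7) is at least $(A+\beta)/N$, so no deviation pays. ∎

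For example, take $N=10$, $\lambda=0.1$ and $s=0.001$. Formula (1) gives $\delta^*<0.48$. With $b=1$, monopoly profit requires $\delta\ge0.9$. Proposition 6 nevertheless secures $99\%$ of it at $\delta=0.65$, close to the bound $\delta_2=9/14$.

The proof of Proposition 2 shows how to reduce the loss to its minimum. Only one firm should hold the sale, and every buyer who starts searching should find it. The second scheme achieves this by letting any two of the other prices reveal that a sale is on.

**Proposition 7.** *If $\delta_2\le\delta<\delta_1$, then for all small $s$ there is an equilibrium with loss $(\kappa+\theta^*)s+o(s)$.*

*Proof.* Write $\theta=\theta^*$, and set

$$\sigma=1-\frac\theta\beta,\qquad \Delta=\frac{A+\theta}N,\qquad C=\frac RN\Big(3+\frac1{1-G}\Big).$$

Fix a number $d$, independent of $s$, with

$$0<d<\min\Big\{\frac\theta\beta,\ \frac AN,\ \frac A{NC}\Big\}.$$

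The prices used are

$$w=\sigma+p^*/b,\qquad z=1-d,\qquad h_j=1-js^2\quad(j=1,\dots,N-1).$$

Let $H=\{h_1,\dots,h_{N-1}\}$. For small $s$ we have $r=w+s<z$ and $z+Ns<\min H$. The patterns are drawn with probabilities proportional to the following weights.

| Pattern | Weight |
|---|---|
| $U_h=(h,\dots,h)$, for $h\in H$ | $u_h=\dfrac{h-z-Ns/2}{Ns}$ |
| $S=(z,h_1,\dots,h_{N-1})$ | $1$ |
| $T=(z,w,\dots,w)$ | $\tau=\dfrac{s}{z-r}$ |

Each firm is told only its own price. Assignments from different patterns differ in at least $N-1\ge2$ coordinates, and distinct orderings of one pattern differ in at least two.

*Step 1: buyers.* There are five kinds of regular sequence without $w$.

1. Two or more equal quotes in $H$ reveal $U_h$. The buyer stops.
2. Two or more quotes that include $z$ reveal $S$. She has found the lowest price and stops.
3. Two or more distinct quotes, all in $H$, also reveal $S$. Finding $z$ costs less than $Ns$ and saves more than $Ns$, so she continues.
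4. A single quote $h\in H$ leaves weight $u_h$ on $U_h$ and weight $1/N$ on $S$. Continuing wastes $s$ in $U_h$. In $S$ it finds $z$ after $N/2$ further quotes on average. Its value is proportional to $(h-z-Ns/2)/N-u_hs=0$.
5. A single quote $z$ leaves weights proportional to $1$ on $S$ and $\tau$ on $T$. The value of continuing is proportional to $\tau(z-w-s)-s=0$.

In cases 4 and 5 the buyer is indifferent. We let aware buyers stop, and let blind buyers stop with probability $\sigma$. So a mass $\beta(1-\sigma)=\theta$ is prepared to continue. Since $\sigma\le r$ and $r\ge p^*/b$, Proposition 4 applies.

*Step 2: the loss.* The total weight is asymptotic to $(N-1)d/(Ns)$. Hence

$$\Pr(S)\sim\frac{Ns}{(N-1)d},\qquad \Pr(T)=O(s^2).$$

In $U_h$ the loss is $O(s^2)$. In $S$, the mass that buys at $z$ is

$$\lambda+\frac{1-\lambda}N+\theta\,\frac{N-1}N=\frac{N-1}N(\kappa+\theta),$$

and all other buyers pay $1-O(s^2)$. Therefore $\ell=(\kappa+\theta)s+o(s)$.

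Since $\kappa+\theta\le3/2$, we have $\ell\le2s$ for small $s$. Moreover,

$$R(1-\beta\sigma)=R(1-\beta+\theta)=A+\theta,\qquad \beta(r-\sigma)\le \frac{s}{1-G}+s.$$

So the cost (7) of a deviation is at least $\Delta-Cs$. We show that, for small $s$, no deviation gains more than this.

*Step 3: a firm told $h\in H$.* This firm assigns probability $\pi=1/(1+Nu_h)\sim s/d$ to $S$, and the rest to $U_h$. In $U_h$ its reach is $(1+A+\theta)/N$, and obedience earns $h/N\ge1/N-s^2$.

Suppose first that it charges $x>z$. In $U_h$ it gains at most $\Delta+s^2$. In $S$ it sells only to buyers who stop without seeing $z$, and these are of two kinds.

- Some stop at their first quote. They have mass at most $1/N$ and would also have bought at $h$, so they add at most $s^2$ to profit.
- Some stop after two equal quotes, which can happen if $x$ matches a rival's price. They add at most $\theta/(N(N-1))\le\theta/N$.

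Under obedience the firm has no other customers in $S$. Its expected gain is thus at most

$$(1-\pi)\Delta+\pi\frac\theta N+s^2=\Delta-\pi\frac AN+s^2.$$

This is below $\Delta-Cs$ for small $s$, because $A/(Nd)>C$.

Suppose instead that it charges $x\le z$. It gains at most $\Delta-d/N+s^2$ in $U_h$ and at most $1$ in $S$. Its expected gain is at most $\Delta-d/N+O(s)$, which is again below $\Delta-Cs$.

*Step 4: a firm told $z$.* This firm assigns probability $O(s)$ to $T$. In $S$, obedience already sells to its whole reach, so a deviation gains at most $1-z=d$. Its expected gain is at most $A/N+O(s)$.

*Step 5: a firm told $w$.* This firm knows that the pattern is $T$. Obedience sells to every non-shopper who reaches it and to a mass $\lambda/(N-1)$ of shoppers. A price at most $r$ therefore gains at most

$$s+\lambda\,\frac{N-2}{N-1}\le s+\frac AN.$$

A price $x>r$ loses the shoppers and every buyer who sees $w$. The sequences $(x,z)$ and $(z,x)$ are regular only if $x\in H$, in which case the buyer purchases at $z$. Otherwise she continues and finds $w$. So the firm sells only to buyers who stop at their first quote, a mass of at most $(\alpha+\beta\sigma)/N$.

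Obedience earns at least $\beta w/N\ge\beta\sigma/N$. The gain is therefore at most

$$\frac{\alpha}{N}\le\frac{1-\beta}{N}<\frac AN.$$

In Steps 4 and 5 the gain is at most $A/N+O(s)$. This is below $\Delta-Cs$ for small $s$, because $\theta>0$. ∎

Part (a) of the Theorem is Proposition 3(i). Part (b) follows from Propositions 3(ii), 3(iii) and 7, and part (c) is Proposition 5.

Two questions are not settled here. Proposition 7 uses private messages. With a common lottery alone and $\delta_2<\delta<\delta_1$, Propositions 3 and 6 show that the least loss is of order $s$, but they do not give its constant. Also, when $b<\min\{p^*,1\}$, we prove only that $\delta\ge\delta_1$ is necessary for exact monopoly.
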